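\documentclass{article}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[square]{natbib}

\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\He}{\mathrm{He}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Optional Stopping with Masked $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The i-FWER test lets an analyst inspect masked $p$-values before choosing which hypotheses to pursue, but the data must be complete when the mask is applied. We ask whether she may also watch masked $p$-values as observations arrive, stop whenever she likes, and then use the ordinary fixed-sample $p$-value. We answer this question for one-sided tests of Gaussian means with known variance, at any nominal threshold $p_*<1/2$. Recomputing the tent or railway mask at each look fails: the error probability can be pushed arbitrarily close to one. We construct a randomized mask that shows the true $p$-value whenever it is below $p_*$, and under which every stopping rule, with any number of looks, has error probability at most
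\[
q=\frac{\phi(z)}{2\phi(z)+z\Phi(z)},\qquad z=\Phi^{-1}(1-p_*).
\]
A nominal $2.5\%$ becomes less than $2.9\%$, and $q/p_*\to1$ as $p_*\to0$. For independent nulls, this gives familywise error rate control under arbitrary adaptive sampling. Some inflation is unavoidable: a mask that keeps the level at $p_*$ carries no information about the mean.
\end{abstract}

\section{Introduction}\label{sec:intro}

A $p$-value is calibrated for a sample size that was fixed beforehand. For example, let $X_1,X_2,\ldots$ be independent $N(\mu,1)$ observations, and consider testing
\begin{equation}\label{eq:hyp}
H_0:\mu\le0\quad\text{versus}\quad H_1:\mu>0 .
\end{equation}
Write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\bar\Phi=1-\Phi$. After $m$ observations, the usual statistic and $p$-value are
\[
Z_m=\frac{X_1+\cdots+X_m}{\sqrt m},\qquad P_m=\bar\Phi(Z_m).
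\]
Fix any threshold $p_*>0$. When $\mu=0$, an analyst who watches $P_1,P_2,\ldots$ and waits for a value below $p_*$ will find one with probability one, by the law of the iterated logarithm.

A similar difficulty arises in multiple testing, when an analyst looks at $n$ $p$-values before deciding how to test them. Here the goal is to control the \emph{familywise error rate} (FWER), the probability of rejecting at least one true null. \citet{duan2020} achieve this by \emph{masking}. Their i-FWER test hides the bit $\one\{P<p_*\}$ of each $p$-value and shows the analyst only
\begin{equation}\label{eq:tent}
g(P)=\min\Big\{P,\ \frac{p_*}{1-p_*}(1-P)\Big\}.
\end{equation}
With this ``tent'' function, every small $p$-value is shown exactly, but it cannot be told apart from a \emph{decoy} produced by a large one. The analyst may then discard hypotheses in any way she likes.

One natural move is not available to her: she cannot ask for more data on a hypothesis that looks promising. This paper studies whether masking can protect that move too. Is there a mask for the whole sequence $P_1,P_2,\ldots$ that shows every small $p$-value exactly, and yet lets the analyst stop at will and compare the unadjusted $P_m$ with $p_*$? For $p_*=1/2$ the answer is yes, since the path $(|Z_m|)$ says nothing about the current sign when $\mu=0$. But FWER control needs a small $p_*$, and then this symmetry is lost. For model~\eqref{eq:hyp} and $p_*<1/2$, our answer has three parts.
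\begin{enumerate}
\item \textbf{A mask that permits optional stopping.} We construct such a mask, for which the error probability under any stopping rule is at most an explicit number $q$ slightly above $p_*$ (Theorem~\ref{thm:mask} and Table~\ref{tab:q}). The bound involves neither a horizon nor the number of looks. For independent nulls, the i-FWER test extends to adaptive sampling once $p_*$ is replaced by $q$ in its error estimate (Theorem~\ref{thm:fwer}).
\item \textbf{Limits of masking.} The tent and railway masks give no protection against optional stopping (Proposition~\ref{prop:tent}). Moreover, no mask whose output distribution depends on $\mu$ keeps the level at $p_*$ (Theorem~\ref{thm:rigid}). The reason is that zero is the only common root of infinitely many Hermite polynomials.
\item \textbf{Power.} For many independent streams with nonnegative means, the analyst can imitate a sequential Bonferroni design of slightly smaller level without having declared it. She uses no more observations, and if the design spreads its level evenly, she misses each of its rejections with small probability (Theorem~\ref{thm:power}).
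\end{enumerate}

\begin{table}[t]
\centering
\caption{Supremum of the null probability that $P_\tau<p_*$, over sample sizes $\tau$ chosen from the stated information. The second row evaluates the formula $p_*+e^{-z^2/2}/4$ of \citet{proschan1995}, and the last row evaluates~\eqref{eq:q}.}
\label{tab:q}
\begin{tabular}{lccccc}
\toprule
Nominal threshold $p_*$ & 0.1 & 0.05 & 0.025 & 0.01 & 0.001\\
\midrule
Raw $p$-values, unlimited looks & 1&1&1&1&1\\
Raw $p$-value, one interim look & 0.210 & 0.115 & 0.0616 & 0.0267 & 0.00311\\
Tent or railway mask, unlimited looks & 1&1&1&1&1\\
Mask of this paper, unlimited looks & 0.117 & 0.0583 & 0.0288 & 0.0113 & 0.00109\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:test} states the guarantee of the mask and describes the resulting test. Section~\ref{sec:shadow} constructs the mask. Section~\ref{sec:limits} presents the negative results, and Section~\ref{sec:power} treats power. All proofs are in the appendices.

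\section{An interactive test with optional stopping}\label{sec:test}

We begin with a single stream. Throughout, $p_*\in(0,1/2]$ and $z=\Phi^{-1}(1-p_*)\ge0$, so that $P_m<p_*$ means $Z_m>z$.

A \emph{running mask} is a sequence $G_1,G_2,\ldots$ in which $G_m$ is a measurable function of $X_1,\ldots,X_m$ and a random seed. The seed is independent of the data, has a fixed distribution, and is hidden from the analyst. Her information after $m$ observations is $\cG_m=\sigma(G_1,\ldots,G_m)$. The mask is \emph{faithful} if
\[
G_m=P_m\quad\text{whenever }P_m<p_* ,
\]
as is the case for~\eqref{eq:tent}. In particular, when $\mu>0$ a faithful mask almost surely shows the true $p$-value from some time on. The \emph{level} of a mask is the supremum of $\PP_0(\tau<\infty,\,P_\tau<p_*)$ over stopping times $\tau$ of $(\cG_m)$. It is always at least $p_*$. Define
\begin{equation}\label{eq:q}
q:=\frac{\phi(z)}{2\phi(z)+z\Phi(z)} .
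\end{equation}

\begin{theorem}\label{thm:mask}
In model~\eqref{eq:hyp}, Algorithm~\ref{alg:mask} defines a faithful running mask with $G_m\le\min\{P_m,p_*\}$ such that, for every $m\ge1$ and $\mu\le0$,
\begin{equation}\label{eq:post}
\PP_\mu\big(P_m<p_*\mid\cG_m\big)\le q\,\one\{G_m<p_*\}\quad\text{almost surely},
\end{equation}
with equality when $\mu=0$. Consequently $\PP_\mu(\tau<\infty,\,P_\tau<p_*)\le q$ for every $\mu\le0$ and every stopping time $\tau$ of $(\cG_m)$, and the level of the mask equals $q$. For $p_*<1/2$ we have $q\le p_*(1+z^{-2})$.
\end{theorem}

The proof is in Appendix~\ref{apd:mask}. The ratio $q/p_*$ equals one at $p_*=1/2$ and tends to one as $p_*\to0$. Numerical evaluation of~\eqref{eq:q} puts its maximum at about $1.17$, near $p_*=0.07$.

Now consider $n$ hypotheses of the form~\eqref{eq:hyp}. Hypothesis $H_i$ has fixed side information $x_i$ and a stream $X_{i,1},X_{i,2},\ldots$, which is masked with its own independent seed. Let $N_i$ be its current sample size, and let $\cR_t$ be the candidate rejection set after step $t$. The information $\cF_t$ of the analyst consists of her past moves, her own independent randomization, and
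\[
\{x_i,G_{i,1},\ldots,G_{i,N_i}\}_{i=1}^n,\qquad \{X_{i,1},\ldots,X_{i,N_i}\}_{i\notin\cR_t}.
\]
As in \citet{duan2020}, we split the candidates by their hidden bits,
\[
\cR_t^+=\{i\in\cR_t:P_{i,N_i}<p_*\},\qquad \cR_t^-=\cR_t\setminus\cR_t^+,
\]
and we use their error estimate with $q$ in place of $p_*$:
\begin{equation}\label{eq:est}
\widehat{\mathrm{FWER}}_t=1-(1-q)^{|\cR_t^-|+1}.
\end{equation}
Algorithm~\ref{alg:test} first lets the analyst sample and exclude freely. Once she closes the data collection, it shrinks the candidate set until the estimate is at most $\alpha$.

\begin{algorithm}[t]
\caption{The i-FWER test with adaptive sampling}\label{alg:test}
\begin{algorithmic}
\STATE {\bfseries Input:} side information, data streams, target level $\alpha\in(0,1)$, threshold $p_*$;
\STATE Set $\cR_0=\{1,\ldots,n\}$ and $N_i=1$, and show $G_{i,1}$, for all $i$;
\REPEAT
\STATE At step $t$, using $\cF_{t-1}$, make one of three moves:
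\STATE \quad(a) \emph{sample} some $i\in\cR_{t-1}$: increase $N_i$ by one and see $G_{i,N_i}$;
\STATE \quad(b) \emph{exclude} some $i\in\cR_{t-1}$: remove it permanently and see its data;
\STATE \quad(c) \emph{close} the data collection;
\UNTIL{the data collection is closed}
\WHILE{$\widehat{\mathrm{FWER}}_t>\alpha$ and $\cR_t\ne\emptyset$}
\STATE Go to the next step and exclude one hypothesis as in (b);
\ENDWHILE
\STATE Reject the hypotheses in $\cR_t^+$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fwer}
Suppose that each null stream is i.i.d.\ $N(\mu_i,1)$ with $\mu_i\le0$ and is independent of the collection of all other streams. Then Algorithm~\ref{alg:test} controls the FWER at level $\alpha$, whatever the analyst does.
\end{theorem}

The proof is in Appendix~\ref{apd:fwer}. No model is needed for the non-null streams, and no bound is needed on the sample sizes. An analyst who never closes rejects nothing.

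\begin{remark}\label{rmk:v}
As $z$ runs from $0$ to $\infty$, $q$ decreases continuously from $1/2$ to $0$. So for $\alpha\le1/2$ and an integer $v\ge1$, there is exactly one $p_*$ with $q=1-(1-\alpha)^{1/v}$. With this choice, the shrinking ends when $|\cR_t^-|<v$.
\end{remark}

\begin{remark}
The estimate~\eqref{eq:est} must not be consulted while sampling is still possible. With one hypothesis and $v=1$, comparing it with $\alpha$ would reveal the hidden bit.
\end{remark}

\begin{remark}
The observations need not be Gaussian to begin with. Suppose successive batches of data give $p$-values that are independent and exactly uniform under the null. Applying $\bar\Phi^{-1}$ to them gives a standard Gaussian stream, and $P_m$ is then the usual inverse normal combination of the first $m$ batches.
\end{remark}

\paragraph{Related work.}
Masking of $p$-values is due to \citet{lei2018} and \citet{lei2021}. It was developed for the global null by \citet{duan2019} and for the FWER by \citet{duan2020}, whose stopping rule builds on \citet{janson2016}. Further masks appear in \citet{chao2021}, and \citet{chakraborty2026} study the power of related schemes. In these works the analyst does not choose how much data a hypothesis receives. Our proof of Theorem~\ref{thm:fwer} follows the argument about the last $v$ nulls that \citet{duan2020} credit to Jelle Goeman. The new ingredient is Theorem~\ref{thm:mask}.

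The standard way to allow optional stopping is to show the raw data and change the test \citep{robbins1970,howard2021}. Bandit multiple testing takes this route \citep{jamieson2018,xu2021}, as does the conditional error approach to adaptive trials \citep{proschan1995,muller2004}. \citet{koning2025} construct anytime-valid tests that agree with a fixed-sample test at one planned sample size; see also \citet{holmes2026}. With raw data in view, agreement at every sample size is impossible at any positive nominal threshold. We obtain it by changing what is shown. The cost is that the analyst does not know, when she stops, whether she will reject. The general idea that a coarser filtration admits more valid tests is known; see \citet{choe2024}.

The literature on clinical trials has two main ways to keep the unadjusted test. Blinded sample size reviews withhold the effect estimate \citep{kieser2003}. Promising zone designs reveal it but restrict the permitted changes of sample size \citep{chen2004,mehta2011}. Theorem~\ref{thm:mask} shows every nominally significant estimate and places no restriction on the sample size.

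Our construction alternately propagates a conditional distribution and splits it into a mixture. This scheme is borrowed from the intertwining of Markov processes \citep{rogers1981,diaconis1990}, and it also appears in dynamic information design \citep{ely2017}. To our knowledge, the invariant family of distributions in Section~\ref{sec:shadow} and the impossibility result in Section~\ref{sec:limits} are new.

\paragraph{The test in practice.}
The masked values must be computed by a program or a third party that holds the raw data. For each stream it stores one distribution on the real line and applies one Gaussian convolution per look, as in the classical recursion for repeated significance tests \citep{armitage1969}. Our guarantees concern the exact recursion, and we do not analyze discretization error.

\section{The ``shadow'' mask}\label{sec:shadow}

A fixed-sample mask only has to bound the conditional probability that $Z$ lies above $z$. A running mask must also control the conditional mass just below $z$, because that mass may cross at a later look. If the displayed score is far above $z$, the mass there is slow to leave, so the remaining mass has to be far below $z$. We turn this into an inequality between the two tails.

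\subsection{Safe distributions}
For $y\ge0$, let
\begin{equation}\label{eq:k}
k(y)=1+\frac{z}{\phi(z)}\big(\Phi(z)-\Phi(z-y)\big).
\end{equation}
This function is nondecreasing, with $k(0)=1$ and $k(\infty)=(1-q)/q$. We call a probability distribution $\nu$ on $\mathbb R$ \emph{safe} if its tail function $T(x)=\nu((x,\infty))$ satisfies
\begin{equation}\label{eq:safe}
T(z-y)-q\ \le\ k(y)\,\big(q-T(z+y)\big)\qquad\text{for all }y\ge0 .
\end{equation}
Taking $y=0$ gives $T(z)\le q$, which is the bound we want.

As an example, let $\nu^\circ$ have an atom of mass $2q$ at $z$ and density $qz\phi(x)/\phi(z)$ on $(-\infty,z)$. Formula~\eqref{eq:q} says exactly that $\nu^\circ$ has total mass one. It is safe, with equality in~\eqref{eq:safe} for all $y>0$.

We show in Appendix~\ref{apd:mask} that safety is preserved when a new null observation arrives. It remains to display a masked value in a way that preserves safety too.

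\subsection{One masking step}\label{sec:step}
Let $Z$ have a safe distribution with tail $T$ and a positive continuous density. For $y\ge0$, define
\[
F(y)=1-\frac{T(z+y)}{q},\qquad K(y)=\frac{q\,k(y)}{1-q},\qquad J(y)=F(y)K(y).
\]
These are distribution functions on $[0,\infty)$, with no atoms except possibly at zero, and $J$ is strictly increasing. If $U'\sim F$ and $Y\sim K$ are independent, then $\max\{U',Y\}\sim J$.

From $Z$ we generate a number $U\ge0$, and we display the $p$-value of the score $z+U$.
\begin{enumerate}
\item[(a)] If $T(Z)\le q$, set $U=\max\{Z-z,0\}$. This case includes every $Z>z$.
\item[(b)] If $T(Z)>q$, compute
\[
S=\min\Big\{y\ge0:\ J(y)\ge\frac{T(Z)-q}{1-q}\Big\},
\]
and draw $U$ from the conditional distribution of $U'$ given $\max\{U',Y\}=S$. Explicitly, $U=0$ if $S=0$. Otherwise $U=S$ with probability $F'(S)K(S)/J'(S)$, and with the remaining probability $U$ is drawn from the distribution function $F(\cdot)/F(S)$ on $[0,S]$.
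\end{enumerate}
In case (b), safety forces $Z\le z-U$. So a decoy displayed at height $U$ above the threshold has the true statistic at least as far below it, like a shadow.

Given $U=u>0$, the conditional distribution of $Z$ puts mass $q$ at $z+u$. Its remaining mass $1-q$ is distributed as
\begin{equation}\label{eq:update}
T^{-1}\big(q+(1-q)J(\max\{u,Y\})\big),\qquad Y\sim K .
\end{equation}
Given $U=0$ we condition in the elementary way, or use $\nu^\circ$ if this event has probability zero. Algorithm~\ref{alg:mask} repeats this step at every look.

\begin{algorithm}[t]
\caption{The shadow mask}\label{alg:mask}
\begin{algorithmic}
\STATE {\bfseries Input:} a stream $X_1,X_2,\ldots$ and a threshold $p_*\in(0,1/2]$;
\STATE Set $\nu_0=\nu^\circ$;
\FOR{$m=1,2,\ldots$}
\STATE 1. Let $T_m$ be the tail function of $\sqrt{1-1/m}\,Z'+\xi/\sqrt m$, where $Z'\sim\nu_{m-1}$ and $\xi\sim N(0,1)$ are independent;
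\STATE 2. Apply the masking step with $T=T_m$ to the observed $Z_m$, using fresh randomness, to get $U_m$;
\STATE 3. Show $G_m=\bar\Phi(z+U_m)$;
\STATE 4. Let $\nu_m$ be the conditional distribution of $Z$ given $U=U_m$ in that masking step;
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $p_*=1/2$ we have $k\equiv1$, and the algorithm returns $U_m=|Z_m|$. It then reduces to the mask $\min\{P_m,1-P_m\}$ of \citet{lei2018}.

\section{Limits of masking}\label{sec:limits}

\subsection{The tent and railway functions}
One might hope simply to show $g(P_m)$ at each look. Besides the tent function~\eqref{eq:tent}, \citet{duan2020} propose the ``railway'' function, which equals $P$ for $P<p_*$ and $\frac{p_*}{1-p_*}(P-p_*)$ otherwise. When $\mu=0$, both hide the bit perfectly at any single look. Over time, however, the displayed score fluctuates at different speeds on the two branches of $g$, and this gives the bit away.

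\begin{proposition}\label{prop:tent}
In model~\eqref{eq:hyp}, let $p_*<1/2$ and let $g$ be the tent or railway function. Then the running mask $G_m=g(P_m)$ has level one.
\end{proposition}

The proof is in Appendix~\ref{apd:tent}.

\subsection{No informative mask is exact}
For a fixed sample, masking causes no inflation at all. The next result shows that this cannot carry over to optional stopping. In part (a), the mask need not be faithful and may take values in any measurable space.

\begin{theorem}\label{thm:rigid}
In model~\eqref{eq:hyp}, let $p_*<1/2$.
\begin{enumerate}
\item[(a)] If a running mask has level $p_*$, then for every $m$ the distribution of $(G_1,\ldots,G_m)$ is the same for all $\mu\in\mathbb R$.
\item[(b)] There are $M<\infty$ and $\varepsilon>0$, depending only on $p_*$, such that every faithful running mask admits a stopping time $\tau\le M$ with $\PP_0(P_\tau<p_*)\ge p_*+\varepsilon$.
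\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{apd:rigid}, uses only a single interim choice between two sample sizes. So part (a) also applies to sample size re-estimation. An interim summary that permits an unrestricted choice of the final sample size, at no cost to the level of the one-sided $z$-test, must be ancillary for $\mu$.

Let $q_{\mathrm{opt}}$ be the infimum of the levels of all faithful running masks. Theorems~\ref{thm:mask} and~\ref{thm:rigid} together give
\begin{equation}\label{eq:sandwich}
p_*<q_{\mathrm{opt}}\le q\le p_*(1+z^{-2})\qquad\text{for every }p_*<1/2 .
\end{equation}
In particular, the level of the shadow mask is optimal to first order as $p_*\to0$.

\section{Comparison with prespecified sequential designs}\label{sec:power}

An analyst who stops early may have stopped on a decoy. To measure this cost, we compare her with a prespecified design that sees the raw data.

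A \emph{reference design} consists of finite horizons $M_i$ and deterministic boundaries $b_{i,m}\in[0,p_*)$. It samples stream $i$ until $P_{i,m}\le b_{i,m}$, in which case it rejects $H_i$, or until $m=M_i$. Let $\gamma_i$ be its probability of rejecting $H_i$ when $\mu_i=0$. The Bonferroni bound on its FWER is $\sum_i\gamma_i$. This class includes error spending designs and truncated confidence sequence tests whose nominal boundaries stay below $p_*$.

\begin{theorem}\label{thm:power}
Let the streams be independent, with stream $i$ i.i.d.\ $N(\mu_i,1)$ and $\mu_i\ge0$. Choose $\alpha$, $v$ and $p_*$ as in Remark~\ref{rmk:v}. Consider a reference design with $\sum_i\gamma_i\le(1-\delta)\alpha$ for some $\delta\in(0,1)$. In Algorithm~\ref{alg:test}, let the analyst apply this design to the masked $p$-values, exclude the streams that do not cross their boundaries, and close. Then she takes no more observations from any stream than the reference design does, and for every $i$,
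\[
\PP(\text{the reference design rejects $H_i$ and she does not})\le\frac{v\gamma_i}{\alpha}+e^{-v\delta^2/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{apd:power}. For example, fix $\alpha$ and $\delta$, and take $\gamma_i=(1-\delta)\alpha/n$ and $v=\lceil2\delta^{-2}\log n\rceil$. Since $b_{i,m}\le\gamma_i$ and $p_*$ is of order $1/\log n$, the condition $b_{i,m}<p_*$ holds automatically for large $n$. The loss of power per hypothesis is then $O(n^{-1}\log n)$, uniformly in the horizons, the boundaries and the nonnegative means. By Theorem~\ref{thm:fwer}, the analyst may also abandon the design at any time.

\section{Discussion}

For one-sided Gaussian tests, masking protects against a data-dependent sample size almost as well as it protects against a data-dependent choice of hypotheses. The price is an explicit inflation of the level that does not grow with the number of looks, and some inflation is necessary.

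As in the i-FWER test, the threshold $p_*$ must be chosen in advance, and only the comparison with $p_*$ is protected. A stopped $p$-value far below $p_*$ should not be read as evidence at that smaller level, since the analyst may have waited for it.

We have not determined $q_{\mathrm{opt}}$ within the range~\eqref{eq:sandwich}, and we do not claim that it equals $q$. Our proofs also do not cover two-sided tests, the pooled $t$-statistic, or dependent null streams. A natural next step is to find the analogue of inequality~\eqref{eq:safe} in those settings.

\begin{thebibliography}{99}
\small
\bibitem[Armitage et al.(1969)]{armitage1969} P. Armitage, C. K. McPherson and B. C. Rowe (1969). Repeated significance tests on accumulating data. \emph{J. R. Stat. Soc. A} 132.
\bibitem[Chakraborty et al.(2026)]{chakraborty2026} A. Chakraborty, J. Lee and E. Katsevich (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.
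\bibitem[Chao and Fithian(2021)]{chao2021} P. Chao and W. Fithian (2021). AdaPT-GMM: Powerful and robust covariate-assisted multiple testing. arXiv:2106.15812.
\bibitem[Chen et al.(2004)]{chen2004} Y. H. J. Chen, D. L. DeMets and K. K. G. Lan (2004). Increasing the sample size when the unblinded interim result is promising. \emph{Stat. Med.} 23.
\bibitem[Choe and Ramdas(2024)]{choe2024} Y. J. Choe and A. Ramdas (2024). Combining evidence across filtrations. arXiv preprint.
\bibitem[Diaconis and Fill(1990)]{diaconis1990} P. Diaconis and J. A. Fill (1990). Strong stationary times via a new form of duality. \emph{Ann. Probab.} 18.
\bibitem[Duan et al.(2019)]{duan2019} B. Duan, A. Ramdas, S. Balakrishnan and L. Wasserman (2019). Interactive martingale tests for the global null. arXiv:1909.07339.
\bibitem[Duan et al.(2020)]{duan2020} B. Duan, A. Ramdas and L. Wasserman (2020). Familywise error rate control by interactive unmasking. arXiv:2002.08545.
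\bibitem[Ely(2017)]{ely2017} J. C. Ely (2017). Beeps. \emph{Amer. Econ. Rev.} 107.
\bibitem[Holmes and Walker(2026)]{holmes2026} C. Holmes and S. Walker (2026). Predicting fixed-sample test decisions enables anytime-valid inference. arXiv:2602.13872.
\bibitem[Howard et al.(2021)]{howard2021} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49.
\bibitem[Jamieson and Jain(2018)]{jamieson2018} K. Jamieson and L. Jain (2018). A bandit approach to sequential experimental design with false discovery control. \emph{NeurIPS}.
\bibitem[Janson and Su(2016)]{janson2016} L. Janson and W. Su (2016). Familywise error rate control via knockoffs. \emph{Electron. J. Stat.} 10.
\bibitem[Kieser and Friede(2003)]{kieser2003} M. Kieser and T. Friede (2003). Simple procedures for blinded sample size adjustment that do not affect the type I error rate. \emph{Stat. Med.} 22.
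\bibitem[Koning and van Meer(2025)]{koning2025} N. W. Koning and S. van Meer (2025). Anytime validity is free: Inducing sequential tests. arXiv:2501.03982.
\bibitem[Lehmer(1964)]{lehmer1964} D. H. Lehmer (1964). On a problem of St{\o}rmer. \emph{Illinois J. Math.} 8.
\bibitem[Lei and Fithian(2018)]{lei2018} L. Lei and W. Fithian (2018). AdaPT: An interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80.
\bibitem[Lei et al.(2021)]{lei2021} L. Lei, A. Ramdas and W. Fithian (2021). A general interactive framework for false discovery rate control under structural constraints. \emph{Biometrika} 108. arXiv:1710.02776.
\bibitem[Mehta and Pocock(2011)]{mehta2011} C. R. Mehta and S. J. Pocock (2011). Adaptive increase in sample size when interim results are promising: A practical guide with examples. \emph{Stat. Med.} 30.
\bibitem[M\"uller and Sch\"afer(2004)]{muller2004} H.-H. M\"uller and H. Sch\"afer (2004). A general statistical principle for changing a design any time during the course of a trial. \emph{Stat. Med.} 23.
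\bibitem[Proschan and Hunsberger(1995)]{proschan1995} M. A. Proschan and S. A. Hunsberger (1995). Designed extension of studies based on conditional power. \emph{Biometrics} 51.
\bibitem[Robbins(1970)]{robbins1970} H. Robbins (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41.
\bibitem[Rogers and Pitman(1981)]{rogers1981} L. C. G. Rogers and J. W. Pitman (1981). Markov functions. \emph{Ann. Probab.} 9.
\bibitem[Xu et al.(2021)]{xu2021} Z. Xu, R. Wang and A. Ramdas (2021). A unified framework for bandit multiple testing. \emph{NeurIPS}.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:mask}}\label{apd:mask}

We show that when $\mu=0$, the conditional distribution of $Z_m$ given the masked history is always safe. Two operations have to be checked. A new observation acts by the Ornstein--Uhlenbeck semigroup, and we show by an energy estimate that it preserves~\eqref{eq:safe}. A masking step conditions on the displayed value, and we check~\eqref{eq:safe} directly.

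\subsection{A new observation preserves safety}

\begin{lemma}\label{lm:flow}
Let $\nu$ be safe with support bounded above. Let $Z\sim\nu$ and $\xi\sim N(0,1)$ be independent. For every $\rho\in[0,1)$, the distribution of $\rho Z+\sqrt{1-\rho^2}\,\xi$ is safe.
\end{lemma}

\begin{proof}
From~\eqref{eq:k} we have $k'(y)=z\phi(z-y)/\phi(z)$, and therefore
\begin{equation}\label{eq:kfacts}
k(0)=1,\qquad k'(0)=z,\qquad k''+(y-z)k'=0,\qquad k'\le zk .
\end{equation}
The last inequality holds because $k'-zk$ vanishes at zero and has derivative $-yk'\le0$.

\emph{Step 1: a differential inequality.} For $s>0$, let
\[
T(s,x)=\int\bar\Phi\Big(\frac{x-e^{-s}x'}{\sqrt{1-e^{-2s}}}\Big)\,\nu(dx')
\]
be the tail function that corresponds to $\rho=e^{-s}$. It is smooth, and differentiation gives $\partial_sT=\partial_x^2T+x\,\partial_xT$. For $y\ge0$, put
\[
a=q-T(s,z+y),\qquad b=T(s,z-y)-q,\qquad w=b-ka .
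\]
We must show that $w\le0$. With primes denoting derivatives in $y$,
\[
\partial_sa=a''+(y+z)a',\qquad \partial_sb=b''+(y-z)b',\qquad a'\ge0 .
\]
Expanding $w'$ and $w''$ and using~\eqref{eq:kfacts}, we obtain
\begin{equation}\label{eq:pde}
\partial_sw-w''-(y-z)w'=\big(k''+(y-z)k'\big)a+2(k'-zk)a'\le0 .
\end{equation}
At $y=0$ we have $b=-a$ and $b'=a'$. Hence $w=-2a$ and $w'=-za$ there, which gives the boundary condition
\begin{equation}\label{eq:robin}
w'(s,0)=\tfrac z2\,w(s,0).
\end{equation}

\emph{Step 2: decay.} Write $w_+=\max\{w,0\}$. Since $b\le1-q=qk(\infty)$,
\[
w\le q\big(k(\infty)-k(y)\big)+k(\infty)\,T(s,z+y).
\]
Here $k(\infty)-k(y)=z\Phi(z-y)/\phi(z)$. If $\nu$ is supported in $(-\infty,c]$ with $c\ge0$, then $T(s,x)\le\bar\Phi(x-c)$ for $x\ge c$. So $w_+\le Ce^{-y^2/4}$ for a constant $C$ that does not depend on $s$. For $s$ in a compact subset of $(0,\infty)$, the functions $w'$, $w''$ and $\partial_sw/(1+y)$ are bounded. These bounds justify the differentiation and the integrations by parts below.

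\emph{Step 3: the energy estimate.} Let $E(s)=\frac12\int_0^\infty w_+^2\,dy$. By~\eqref{eq:pde},
\[
\frac{dE}{ds}\le\int_0^\infty w_+w''\,dy+\int_0^\infty(y-z)\,w_+w'\,dy .
\]
Integrating by parts and using~\eqref{eq:robin},
\begin{align*}
\int_0^\infty w_+w''\,dy&=-\tfrac z2\,w_+(s,0)^2-\int_{\{w>0\}}(w')^2\,dy,\\
\int_0^\infty(y-z)\,w_+w'\,dy&=\tfrac z2\,w_+(s,0)^2-E(s).
\end{align*}
The boundary terms cancel, so $E$ is nonincreasing. As $s\downarrow0$, $T(s,x)$ converges to $\nu((x,\infty))$ at all but countably many $x$. Since $\nu$ is safe, $w_+\to0$ almost everywhere, and $E(s)\to0$ by dominated convergence. Hence $E\equiv0$. By continuity, $w\le0$ for all $s>0$ and $y\ge0$.

This proves the lemma for $\rho\in(0,1)$. Letting $s\to\infty$ gives the case $\rho=0$.
\end{proof}

\subsection{A masking step preserves safety}

\begin{lemma}\label{lm:split}
In the masking step of Section~\ref{sec:step}, $U=Z-z$ whenever $Z>z$. The conditional distribution of $Z$ given $U=u$ is as described there. It is safe, it is supported in $(-\infty,z+u]$, and it gives mass $q\,\one\{u>0\}$ to $(z,\infty)$.
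\end{lemma}

\begin{proof}
If $Z>z$, then $T(Z)<T(z)\le q$, so case (a) applies and $U=Z-z$.

Let $B=\{T(Z)\le q\}$. Since $T(Z)$ is uniform, $\PP(B)=q$. For $y\ge0$,
\begin{equation}\label{eq:upper}
\{Z>z+y\}=B\cap\{U>y\}.
\end{equation}
Thus $\PP(U>y\mid B)=T(z+y)/q$, that is, $U\sim F$ given $B$.

Given $B^c$, the variable $(T(Z)-q)/(1-q)$ is uniform, so $S\sim J$. By construction, $(U,S)$ is then distributed as $(U',\max\{U',Y\})$. In particular $U\sim F$ given $B^c$ as well, and so $U$ is independent of $B$. Moreover, given $B^c$ and $U=u$, the variable $S$ is distributed as $\max\{u,Y\}$.

We claim that $Z\le z-S$ on $B^c$. If $S=0$, this follows from $T(Z)>q\ge T(z)$. If $S>0$, then the continuity of $J$ and~\eqref{eq:safe} give
\[
T(Z)=q+(1-q)J(S)=q+k(S)\big(q-T(z+S)\big)\ge T(z-S),
\]
and $T$ is strictly decreasing. The first equality also proves~\eqref{eq:update}.

Let $T_u$ be the conditional tail function of $Z$ given $U=u$. By~\eqref{eq:upper} and the independence of $U$ and $B$,
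\[
T_u(z+y)=q\,\one\{u>y\}\qquad\text{for }y\ge0 .
\]
This gives the statements about the support and the mass above $z$. On $B^c$, the event $Z>z-y$ forces $S<y$. Therefore
\[
T_u(z-y)-q\le(1-q)\,\PP(\max\{u,Y\}\le y)=q\,k(y)\,\one\{u\le y\}=k(y)\big(q-T_u(z+y)\big),
\]
which is~\eqref{eq:safe}. If $\PP(U=0)=0$, the distribution $\nu^\circ$ used for $u=0$ also has all the stated properties.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
By Lemmas~\ref{lm:flow} and~\ref{lm:split} and induction, every $\nu_m$ in Algorithm~\ref{alg:mask} is safe with support bounded above, and every $T_m$ is safe with a positive continuous density. So the algorithm is well defined for any input stream. It is faithful by Lemma~\ref{lm:split}. Since $U_m\ge0$, we also have $G_m\le p_*$, and hence $G_m\le\min\{P_m,p_*\}$.

\paragraph{Case 1: $\mu=0$.} We have $Z_m=\sqrt{1-1/m}\,Z_{m-1}+X_m/\sqrt m$, where $X_m$ is independent of $(Z_{m-1},\cG_{m-1})$ and the first term is absent for $m=1$. By induction, $T_m$ is the conditional tail of $Z_m$ given $\cG_{m-1}$, and $\nu_m$ is its conditional distribution given $\cG_m$. Lemma~\ref{lm:split} now gives~\eqref{eq:post} with equality.

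\paragraph{Case 2: $\mu<0$.} On the $\sigma$-field generated by $X_1,\ldots,X_m$ and the seed, the density of $\PP_\mu$ with respect to $\PP_0$ is $L(Z_m)$, where
\begin{equation}\label{eq:LR}
L(x)=e^{\theta x-\theta^2/2},\qquad\theta=\mu\sqrt m .
\end{equation}
This function is decreasing, so it is at most $L(z)$ above $z$ and at least $L(z)$ below $z$. By Bayes' formula,
\[
\PP_\mu(Z_m>z\mid\cG_m)=\frac{\int_{(z,\infty)}L\,d\nu_m}{\int L\,d\nu_m}\le\nu_m\big((z,\infty)\big),
\]
which proves~\eqref{eq:post}.

\paragraph{The level.} For a stopping time $\tau$, multiply~\eqref{eq:post} by $\one\{\tau=m\}$, take expectations and sum over $m$. This gives the bound $q$. When $\mu=0$, the first time that $G_m<p_*$ is almost surely finite, by faithfulness and the law of the iterated logarithm, and it attains the bound.

Finally, let $z>0$ and $r=z\bar\Phi(z)/\phi(z)$. The standard bounds on Mills' ratio give $z^2/(1+z^2)\le r\le1$. By~\eqref{eq:q}, $p_*/q=2p_*+(1-p_*)r\ge r$, and so $q\le p_*(1+z^{-2})$.
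\end{proof}

\section{Proof of Theorem~\ref{thm:fwer}}\label{apd:fwer}

We first check that~\eqref{eq:post} survives the interaction. We then show that a false rejection requires a small $p$-value among the last few nulls to be excluded.

\begin{proof}
Let $v=\lfloor\log(1-\alpha)/\log(1-q)\rfloor$, so that $\widehat{\mathrm{FWER}}_t\le\alpha$ is equivalent to $|\cR_t^-|<v$. If $v=0$ nothing is rejected, so assume $v\ge1$.

Consider the \emph{extended run}, in which after closing the analyst is always told to continue, until every hypothesis is excluded. It agrees with the actual run until the latter ends. From now on $\cF_t$ refers to the extended run.

\emph{Step 1.} Let $H_i$ be null, and let $N_i$ be its sample size after step $t$. We claim that
\begin{equation}\label{eq:cond}
\PP\big(P_{i,N_i}<p_*\mid\cF_t\big)\le q\quad\text{on }\{i\in\cR_t\}.
\end{equation}
Let $\mathcal E_i$ be generated by the other streams, their seeds and the analyst's randomization. Fix $m$ and $A\in\cF_t$, and put $A'=A\cap\{i\in\cR_t,\ N_i=m\}$. Knowing only $\mathcal E_i$ and $G_{i,1},\ldots,G_{i,m}$, we can replay the first $t$ steps, giving up if the analyst excludes $i$ or asks for its $(m+1)$st observation. So $A'$ is measurable with respect to this information. Since $\mathcal E_i$ is independent of stream $i$ and its seed, Theorem~\ref{thm:mask} gives $\PP(A'\cap\{P_{i,m}<p_*\})\le q\,\PP(A')$. Summing over $m$ proves~\eqref{eq:cond}.

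\emph{Step 2.} Call step $t$ \emph{critical} if it comes after closing, it excludes a null, and $\cR_{t-1}$ contains at most $v$ nulls. There are at most $v$ critical steps. Call a critical step \emph{bad} if the excluded $p$-value is below $p_*$.

The set of nulls is fixed, so whether step $t$ is critical and which hypothesis it excludes are determined by $\cF_{t-1}$. By~\eqref{eq:cond}, each critical step is bad with conditional probability at most $q$ given the past. By induction on $j$, with probability at least $(1-q)^j$ there is no bad step among the first $j$ critical steps, counting only those that occur. Hence a bad step occurs with probability at most $1-(1-q)^v\le\alpha$.

\emph{Step 3.} Suppose the actual run ends at step $\tau$ and rejects a null. If $\cR_\tau$ contains at most $v$ nulls, then all of them are later excluded at critical steps, and the rejected one gives a bad step. Otherwise there are exactly $v$ critical steps, and all of them exclude members of $\cR_\tau$. Since $|\cR_\tau^-|<v$, at least one of them is bad. So a false rejection implies a bad step, and the theorem follows.
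\end{proof}

\section{Proof of Proposition~\ref{prop:tent}}\label{apd:tent}

\begin{proof}
Let $\mu=0$. The analyst observes $\psi(Z_m)$, where $\psi=\bar\Phi^{-1}\circ g\circ\bar\Phi$. On $(z,\infty)$ we have $\psi(x)=x$. On $(-\infty,z)$ the function $\psi$ is real analytic, and $(\psi')^2$ is not identically one. Indeed, for the tent function $\psi'(z-)=-p_*/(1-p_*)$, and for the railway function $\psi$ has a finite limit at $-\infty$. So $\psi'(x)^2\ne1$ for all but countably many $x<z$.

Consider the observable statistic
\[
Q_{N,\ell}=\frac N\ell\sum_{j=1}^\ell\big(\psi(Z_{N+j})-\psi(Z_{N+j-1})\big)^2 .
\]
Fix $\ell$ and let $N\to\infty$. For $j\le\ell$ we have $\sqrt N(Z_{N+j}-Z_{N+j-1})-X_{N+j}\to0$ in probability. Since $Z_N\sim N(0,1)$ and $\psi$ is continuously differentiable away from $z$,
\[
Q_{N,\ell}-\psi'(Z_N)^2\cdot\frac1\ell\sum_{j=1}^\ell X_{N+j}^2\longrightarrow0\quad\text{in probability}.
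\]

Fix $\varepsilon>0$. Choose $\eta>0$ such that $\PP(Z_N<z,\ |\psi'(Z_N)^2-1|\le2\eta)<\varepsilon/3$. By the law of large numbers, choose $\ell$ such that $\PP(|Q_{N,\ell}-\psi'(Z_N)^2|>\eta)<\varepsilon/3$ for all large $N$. For large $N$, the probability that $Z_N$ and $Z_{N+\ell}$ lie on opposite sides of $z$ is also below $\varepsilon/3$. So the observable event $A_N=\{|Q_{N,\ell}-1|\le\eta\}$ differs from $\{Z_{N+\ell}>z\}$ by an event of probability at most $\varepsilon$.

Take $d$ windows of length $\ell$, starting at $N,N^2,\ldots,N^d$. Stop at the end of the first window $j$ for which $A_{N^j}$ occurs, or else at the end of the last window. As $N\to\infty$, the Gaussian variables $Z_{N^j+\ell}$ become independent. Hence the level is at least $1-(1-p_*)^d-d\varepsilon$. Let $\varepsilon\to0$ and then $d\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{apd:rigid}

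An exact mask must leave the chance of significance unchanged at every future sample size. We express this requirement in the Hermite polynomials
\[
\He_j(x)=\sum_{0\le l\le j/2}(-1)^l\frac{j!}{l!\,(j-2l)!\,2^l}\,x^{j-2l},
\]
which form a complete orthogonal system in $L^2(\phi)$.

\subsection{Common roots of Hermite polynomials}

The next lemma also follows from Schur's classical irreducibility theorems for Hermite polynomials. We give a short proof from St{\o}rmer's theorem \citep[see][]{lehmer1964}: for any finite set of primes, there are only finitely many pairs of consecutive positive integers all of whose prime factors lie in that set.

\begin{lemma}\label{lm:roots}
If $z\ne0$, then $\He_j(z)=0$ for only finitely many $j$.
\end{lemma}

\begin{proof}
Let $\omega=\sqrt2\,z$, and suppose that $\He_j(z)=0$ with $j\ge2$. Multiplying by $2^{j/2}$ gives
\[
\omega^j=-j(j-1)\sum_{1\le l\le j/2}(-1)^l\frac{(j-2)!}{l!\,(j-2l)!}\,\omega^{j-2l}.
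\]
The coefficients in the sum are integers. Indeed, $(j-2)!/(j-2l)!$ is a product of $2l-2$ consecutive integers, so it is divisible by $(2l-2)!$ and hence by $l!$.

Thus $\omega$ is a nonzero algebraic integer, and $\omega^j/(j(j-1))$ is an algebraic integer in $\mathbb Q(\omega)$. Taking norms from $\mathbb Q(\omega)$ to $\mathbb Q$, every prime factor of $j(j-1)$ divides the norm of $\omega$. This norm is a nonzero integer that does not depend on $j$. St{\o}rmer's theorem leaves only finitely many $j$.
\end{proof}

\begin{lemma}\label{lm:const}
Let $z\ne0$ and $m\ge1$, and let $r:\mathbb R\to[0,1]$ be measurable. If
\[
c_N(r):=\EE_0\big[r(Z_m)\one\{Z_N>z\}\big]
\]
is the same for all $N\ge m$, then $r$ is constant almost everywhere.
\end{lemma}

\begin{proof}
The pair $(Z_m,Z_N)$ is standard bivariate Gaussian with correlation $\rho=\sqrt{m/N}$. So $\EE_0[\He_i(Z_m)\He_j(Z_N)]=j!\,\rho^j\,\one\{i=j\}$. Let $r_j=\int r\,\He_j\,\phi$, and note that $\int_z^\infty\He_j\,\phi=\He_{j-1}(z)\phi(z)$ for $j\ge1$. Expanding both factors in $L^2(\phi)$ gives
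\[
c_N(r)=r_0\,p_*+\phi(z)\sum_{j\ge1}\frac{r_j\,\He_{j-1}(z)}{j!}\,\rho^j .
\]
By the Cauchy--Schwarz inequality, this power series converges for $|\rho|\le1$. It is constant along a sequence of distinct values of $\rho$ tending to zero, so $r_j\He_{j-1}(z)=0$ for all $j\ge1$. By Lemma~\ref{lm:roots}, only finitely many $r_j$ are nonzero. Hence $r$ agrees almost everywhere with a polynomial, and a bounded polynomial is constant.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
Fix a running mask and an event $A\in\cG_m$, and let $r(x)=\PP_0(A\mid Z_m=x)$. The observations after time $m$ are independent of $(A,Z_m)$, so $\PP_0(A\cap\{Z_N>z\})=c_N(r)$ for $N\ge m$. Consider the stopping time that equals $N$ on $A$ and $m$ on $A^c$, and the one that equals $m$ on $A$ and $N$ on $A^c$. For these two,
\begin{equation}\label{eq:two}
\PP_0(P_\tau<p_*)=p_*\pm\big(c_N(r)-c_m(r)\big).
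\end{equation}

\paragraph{Part (a).} If the level is $p_*$, then~\eqref{eq:two} forces $c_N(r)=c_m(r)$ for all $N\ge m$. By Lemma~\ref{lm:const}, $r=\PP_0(A)$ almost everywhere. With $L$ as in~\eqref{eq:LR}, for every real $\mu$ we get
\[
\PP_\mu(A)=\EE_0\big[r(Z_m)L(Z_m)\big]=\PP_0(A).
\]

\paragraph{Part (b).} Take $m=1$. Let $\mathcal K$ be the set of measurable $r:\mathbb R\to[0,1]$ that equal one almost everywhere on $\{\bar\Phi<p_*/2\}$ and zero almost everywhere on $\{p_*/2\le\bar\Phi<p_*\}$. This set is closed, bounded and convex in $L^2(\phi)$, so it is weakly compact. It contains no constant function.

Each $c_N$ is a continuous linear functional on $L^2(\phi)$. By Lemma~\ref{lm:const}, the weakly open sets $\{r:|c_N(r)-c_1(r)|>1/l\}$, for integers $N,l\ge1$, cover $\mathcal K$. A finite subcover gives $M$ and $\varepsilon>0$ such that
\[
\max_{N\le M}|c_N(r)-c_1(r)|\ge\varepsilon\qquad\text{for all }r\in\mathcal K .
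\]
For any faithful mask, the event $A=\{G_1<p_*/2\}$ has $r\in\mathcal K$. Now apply~\eqref{eq:two}.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{apd:power}

The main point is that a positive mean never makes a decoy more likely than it is when $\mu=0$.

\begin{lemma}\label{lm:decoy}
For the shadow mask, let $A\in\cG_m$ with $A\subseteq\{G_m<p_*\}$. For every $\mu\ge0$,
\[
\PP_\mu\big(A\cap\{P_m\ge p_*\}\big)\le(1-q)\,\PP_0(A)=\frac{1-q}{q}\,\PP_0\big(A\cap\{P_m<p_*\}\big).
\]
\end{lemma}

\begin{proof}
The equality, and the case $\mu=0$, follow from Theorem~\ref{thm:mask}. Let $\mu>0$, so that $L$ in~\eqref{eq:LR} is increasing and $L(-\infty)=0$. On $A$, the distribution $\nu_m$ is safe and has mass $q$ above $z$. So~\eqref{eq:safe} gives $\nu_m((z-y,z])\le qk(y)$. By Fubini's theorem and integration by parts,
\begin{align*}
\int_{(-\infty,z]}L\,d\nu_m&=\int_0^\infty L'(z-y)\,\nu_m\big((z-y,z]\big)\,dy\\
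&\le q\Big(L(z)+\int_0^\infty L(z-y)\,k'(y)\,dy\Big)
=q\,\frac{\phi(z-\theta)+z\Phi(z-\theta)}{\phi(z)},
\end{align*}
where we used $L(x)\phi(x)=\phi(x-\theta)$. The function $\phi(x)+z\Phi(x)$ has derivative $(z-x)\phi(x)$, so it increases on $(-\infty,z]$. The last expression is therefore at most its value at $\theta=0$, which is $qk(\infty)=1-q$. Multiply by $\one_A$ and take expectations under $\PP_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $\tau_i$ be the first $m\le M_i$ with $G_{i,m}\le b_{i,m}$, or infinity if there is none. Since $G_{i,m}\le P_{i,m}$, the masked $p$-value crosses its boundary no later than the true one. This proves the statement about sample sizes. It also shows that every hypothesis rejected by the reference design is still a candidate at closing.

Let $D_i$ be the indicator that $\tau_i<\infty$ and $P_{i,\tau_i}\ge p_*$. Apply Lemma~\ref{lm:decoy} to $A=\{\tau_i=m\}$ and sum over $m$. If $P_{i,\tau_i}<p_*$, then by faithfulness the true $p$-value has crossed its boundary, and this has probability $\gamma_i$ when $\mu_i=0$. Also $q/(1-q)=(1-\alpha)^{-1/v}-1\ge\alpha/v$. Hence
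\[
\EE D_i\le\frac{1-q}{q}\,\gamma_i\le\frac{v\gamma_i}{\alpha}.
\]
At closing, $|\cR_t^-|$ equals $D=\sum_iD_i$, a sum of independent indicators with $\EE D\le(1-\delta)v$. Therefore
\[
\PP(D\ge v)\le\EE\,(1-\delta)^{v-D}\le(1-\delta)^v\exp\Big(\frac{\delta\,\EE D}{1-\delta}\Big)\le\big((1-\delta)e^{\delta}\big)^v\le e^{-v\delta^2/2}.
\]
If $D<v$, the test ends at closing and rejects every candidate with $D_i=0$. So the analyst can miss a rejection of $H_i$ only if $D_i=1$ or $D\ge v$. The union bound completes the proof.
\end{proof}

\end{document}
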